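# SHARP SPECTRAL THRESHOLDS FOR CUBIC AND HIGHER-ORDER CHANGE LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A density change of polynomial degree $k$ in dimension $d$ is described by a symmetric tensor. We determine how a mass condition on its unfolding spectrum governs detection and localization. Let the change have size $\kappa$, let both segments have length at least $\Delta$, and let $r$ Gram eigenvalues carry a fraction $\theta$ of $\kappa^2$. The rates depend on $\theta$ only through $j=\lceil k\theta\rceil$. Localization at the scalar rate $\kappa^{-2}$ is achieved once $\Delta\kappa^2\gtrsim rd+r^jd^{k-j}$. For cubic changes this threshold is $rd^2$, $r^2d$ or $rd+r^3$, with transitions at $\theta=1/3$ and $\theta=2/3$. We also find the detection threshold and the localization rates between the two thresholds. The bounds have no logarithmic factors in dimension or sample size, and minimax lower bounds match them when $\kappa\lesssim(\log d)^{-k/2}$. A polynomial-time procedure attains the same localization rates when $\Delta\kappa^2\gtrsim rd^{k/2}$. Testing and localization remain valid under polynomially decaying absolute regularity, with no loss of temporal resolution.

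## 1 INTRODUCTION

One prominent direction can enter a cubic change in three ways. Write $\phi_1,\phi_2,\phi_3$ for the Legendre polynomials. The change may be $\phi_1(z_1)$ times a quadratic form in the other coordinates, $\phi_2(z_1)$ times a linear form in them, or $\phi_3(z_1)$ alone. The first coordinate then carries one third, two thirds or all of the unfolding energy. The numbers of unknown coefficients are of order $d^2$, $d$ and $1$.

Anonymous (2026) showed that a cubic change can be located at rate $\kappa^{-2}$ under a condition on its unfolding spectrum. That condition places at least $899/900$ of the energy in $r$ directions and requires $\Delta\kappa^2\gtrsim rd^2\log(nd)$, where $n$ is the sample size. The theorem assumes independent observations. Its extension to dependent data thins the sequence and loses resolution. We ask how much spectral mass is needed, how many observations are needed, and whether dependence must worsen the rate.

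The answers follow from counting modes. The energy that a subspace carries in the unfolding is proportional to the average number of tensor modes lying in that subspace. A fraction above $(j-1)/k$ therefore forces part of the signal to have at least $j$ modes there. This part lies in a space of dimension $O(r^jd^{k-j})$, and estimating it supplies a useful scalar projection. A random signal from the same space shows that no method can do better. Table 1 gives the cubic case.

**Table 1.** Order of the energy $\Delta\kappa^2$ for $k=3$ at fixed confidence. The detection and $\kappa^{-2}$ columns are necessary and sufficient in the regime of Theorem 5.1. The last column is sufficient.

| Mass $\theta$ in $r$ eigenvalues | Detection | Rate $\kappa^{-2}$ | Rate $\kappa^{-2}$ in polynomial time |
|---|---|---|---|
| $0<\theta\le1/3$ | $d^{3/2}$ | $rd^2$ | $rd^2$ |
| $1/3<\theta\le2/3$ | $\min\{r^{3/2}d,\ d^{3/2}\}$ | $r^2d$ | $r^2d+rd^{3/2}$ |
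| $2/3<\theta\le1$ | $\min\{rd,\ d^{3/2}\}$ | $rd+r^3$ | $r^3+rd^{3/2}$ |

The earlier theorem concerns the last row. For a rank-one change, its requirement $d^2\log(nd)$ falls to $d$, and to $d^{3/2}$ in polynomial time.

### 1.1 Related work

The closest work is Anonymous (2026). From it we take the Legendre tensor representation, the bounded-density model, and the division of the data among fitting, validation and scalar refinement. Luo et al. (2026) treat multiple changes in moment tensors of sub-Gaussian, exponentially mixing series, and measure jumps in injective norm. Their inverse-squared-jump refinement assumes energy much larger than $d(d+\log n)$ and an eigengap-type condition. Their model differs from ours, and they also obtain limit laws. Cai et al. (2026) study distributional changes visible in sparse projections. Learned projections appear in Wang and Samworth (2018), and Gao et al. (2023) learn one from the two ends of the sample, as we do. Without structure, the square-root-of-dimension detection scale is familiar (Liu et al., 2021), as is the noise accumulated in an estimated direction (Fan and Fan, 2008).

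For Gaussian tensors of exact Tucker rank, Zhang and Xia (2018) obtain the estimation cost $rd+r^3$ and the efficient singular-value threshold $d^{3/4}$. Our cross-Gram estimator is a split-sample form of tensor unfolding (Montanari and Richard, 2014; Hopkins et al., 2015) and of the Hermite U-statistic of Damian et al. (2025). Its analysis uses Bandeira et al. (2023). Validation follows the median-of-means principle (Lugosi and Mendelson, 2019). The lower bounds use the classical second-moment method and iterated truncation, a device found for example in Haagerup and Musat (2007). To our knowledge, the transitions at multiples of $1/k$ and the matching rates over these spectral classes are new.

## 2 Polynomial representation and three data roles

Fix $k\ge3$. Let $\mu$ be the uniform probability measure on $[-1,1]^d$. The observations $X_1,\dots,X_n$ have $\mu$-density $f_0$ for $i\le\eta$ and $f_1$ for $i>\eta$. We assume $f_0,f_1\le L$ and $\Delta\le\eta\le n-\Delta$ for a known integer $\Delta$.

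Let $\beta(\ell)$ be the largest, over $t$, total variation distance between the joint law of $(X_i)_{i\le t}$ and $(X_i)_{i\ge t+\ell}$ and the product of their laws. We assume

$$\beta(\ell)\le B\ell^{-a},\qquad B\ge0,\quad a>1. \tag{1}$$

Stationarity is not required. Independence is the case $B=0$, in which $a$ is arbitrary.

Put $p=d+1$. For $|\alpha|\le k$, let $\psi_\alpha$ be the orthonormal product Legendre polynomial. Let $E_\alpha\in(\mathbb R^p)^{\otimes k}$ be the unit tensor with equal positive entries on the index tuples that contain $i$ exactly $\alpha_i$ times and $0$ exactly $k-|\alpha|$ times. Define

$$H(z)=\sum_{|\alpha|\le k}\psi_\alpha(z)E_\alpha,\qquad D=\mathbb E_{f_1}H-\mathbb E_{f_0}H,\qquad \kappa=\|D\|_{\rm F}.$$

Orthonormality gives, for every tensor $V$,

$$\|\langle H,V\rangle\|_{L^2(\mu)}\le\|V\|_{\rm F},\qquad \kappa^2\le\|f_1-f_0\|_{L^2(\mu)}^2\le2L. \tag{2}$$

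Write $D_{(1)}$ for the $p\times p^{k-1}$ unfolding. The eigenvalues $\mu_1\ge\dots\ge\mu_p$ of $K_D=D_{(1)}D_{(1)}^\top$ sum to $\kappa^2$. For a fixed margin $\epsilon\in(0,1/k]$, our spectral condition is

$$\mu_1+\dots+\mu_r\ge\Big(\frac{j-1}{k}+\epsilon\Big)\kappa^2,\qquad 1\le r\le d,\quad 0\le j\le k. \tag{3}$$

It holds automatically for $j=0$. The two scales of the problem are

$$Q_j=r^jd^{k-j},\qquad T_j=rd+\sqrt{rd\,Q_j}\quad(j\ge1),\qquad T_0=d^{k/2}. \tag{4}$$

The first and last $\Delta$ observations lie on opposite sides of the change. *Training* intervals at the two ends give contrasts with mean $D$, from which libraries of unit directions are fitted. *Validation* blocks at the two ends give a lower confidence bound for each jump $\langle D,V\rangle$. The test rejects if the largest bound is positive. *Refinement* projects every observation in $(\Delta,n-\Delta]$ on the selected direction and minimizes a clipped cumulative sum.

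The *net procedure* searches a finite net of subspaces. The *spectral procedure* estimates the subspace and runs in polynomial time. Neither uses $r$, $j$ or $\kappa$. Appendix A specifies both.

## 3 Spectral mass and retained change signal

For an orthogonal projector $P$ on $\mathbb R^p$, define the counting operator

$$\mathcal N_P=\sum_{i=1}^k I^{\otimes(i-1)}\otimes P\otimes I^{\otimes(k-i)}.$$

Its eigenvalues belong to $\{0,\dots,k\}$. Let $\Pi_{P,j}$ project onto the eigenspaces with eigenvalue at least $j$. This projector is a sum of at most $2^k$ tensor products of $P$ and $I-P$.

**Theorem 3.1 (Partial spectral mass preserves a scalar jump).** *Let $P$ have rank $r$, let $1\le j\le k$, and put $\Pi=\Pi_{P,j}$. Then*

$$\operatorname{rank}\Pi\le2^kr^jp^{k-j},\qquad \|\Pi D\|_{\rm F}^2\ge\operatorname{tr}(PK_D)-\frac{j-1}{k}\kappa^2. \tag{5}$$

*Now let $\Pi$ be any orthogonal projector with $\|\Pi D\|_{\rm F}^2\ge\epsilon\kappa^2/2>0$. If a random tensor $Y$ has mean $D$ and covariance at most $\tau^2I$, where $\tau^2\le\epsilon\kappa^2/160$, then with probability at least $0.9$,*

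$$\Big\langle D,\frac{\Pi Y}{\|\Pi Y\|_{\rm F}}\Big\rangle\ge\frac{\epsilon\kappa^2}{18\sqrt{\kappa^2+\tau^2\operatorname{rank}\Pi}}. \tag{6}$$

*Proof.* For a set $S$ of modes, let $P^S$ act as $P$ on $S$ and as the identity elsewhere. These projectors commute, and $\Pi\preceq\sum_{|S|=j}P^S$. Taking traces bounds the rank. Symmetry of $D$ gives $\langle D,\mathcal N_PD\rangle=k\operatorname{tr}(PK_D)$. Since $\mathcal N_P\preceq(j-1)I+k\Pi$, (5) follows.

Put $s=\|\Pi D\|_{\rm F}^2$. The variable $\langle D,\Pi Y\rangle$ has mean $s$ and variance at most $\tau^2s$. It falls below $s/2$ with probability at most $4\tau^2/s\le1/20$. By Markov's inequality, $\|\Pi Y\|_{\rm F}^2$ exceeds $20(\kappa^2+\tau^2\operatorname{rank}\Pi)$ with probability at most $1/20$. Together these give (6). □

The fit $\Pi Y$ may be farther from $D$ than the zero tensor is. Inequality (6) still applies, which lets it describe localization below the threshold for estimating $D$.

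A suitable $P$ can be computed. Given two training contrasts $Y',Y''$, let $\widehat P_r$ project onto eigenvectors for the $r$ largest eigenvalues of the symmetric part of $Y'_{(1)}Y''^{\top}_{(1)}$. For independent contrasts this matrix has mean $K_D$, whatever the unknown noise covariance.

**Proposition 3.2 (The cross-Gram projector retains spectral mass).** *Suppose $Y',Y''$ are differences of post-change and pre-change averages of $H$, taken over four mutually independent intervals of length $m\ge p^{k/2}$. Let each interval satisfy (1) with $a>(k+2)/(k-2)$. With probability at least $0.9$, for all $r$,*

$$\operatorname{tr}(\widehat P_rK_D)\ge\sum_{i\le r}\mu_i-C\Big(\kappa\sqrt{\frac{rp}{m}}+\frac{rp^{k/2}}{m}\Big), \tag{7}$$

*where $C$ depends only on $k,L,B,a$.*

No eigengap is needed. The proof is in Appendix C.

## 4 From retained signal to inference under dependence

For $\delta\in(0,1/2)$, put

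$$x=\log(e/\delta),\qquad \mathcal S=\Delta\kappa^2/x.$$

In this section and in Appendices A and D, constants depend only on $k,\epsilon,L,B,a$ and, when $B>0$, on $\delta$.

**Theorem 4.1 (A spectral mass condition for detection and localization).** *Assume the model of Section 2, $\kappa>0$, and (3) for some pair $(r,j)$.*

1. *If $\mathcal S\ge CT_j$, then with probability at least $1-\delta$ the net procedure rejects and*
$$|\widehat\eta-\eta|\le C\,\frac{x}{\kappa^2}\Big(1+\frac{Q_j}{\mathcal S}\Big). \tag{8}$$
2. *The spectral procedure has the same guarantee for $j=0$. For $j\ge1$, it has that guarantee if $\mathcal S\ge Crd^{k/2}$ and $a>(k+2)/(k-2)$.*

*Under (1), both procedures reject with probability at most $\delta$ if the observations have a common density bounded by $L$. The same size bound holds for every strictly stationary sequence satisfying (1), with no density assumption.*

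The scale $T_j$ is the cost of validation. Theorem 3.1 supplies a direction with squared jump $\gamma^2\gtrsim\kappa^2\mathcal S/(\mathcal S+Q_j)$. A net of rank-$r$ subspaces has $e^{O(rd)}$ members, so validation finds a comparable direction when $\Delta\gamma^2/x\gtrsim rd$. This inequality holds for $\mathcal S\gtrsim T_j$. Scalar refinement then has error $O(x/\gamma^2)$. Appendix D gives the proof.

To compare with Theorem 4.1 of Anonymous (2026), take $k=3$, $B=0$, a common failure level, and $\Delta=6h$, where $h$ is the window radius in that paper. Its condition (12) implies, for some $r\ge1$,

$$\sum_{i\le r}\mu_i\ge\frac{899}{900}\kappa^2,\qquad \Delta\kappa^2\gtrsim\frac n\Delta\,rd^2\log\frac{nd}{\delta}.$$

Up to constants, the case $j=1$ above already covers this hypothesis. It needs only a fixed positive fraction of the mass and has no dependence on $n$. The case $j=3$ lowers $rd^2$ to $rd+r^3$. Clipping also removes the earlier term $x^{3/2}/\kappa$ from the radius.

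Under geometric mixing, the earlier guarantee thins the data at a spacing of order $\log n$, which multiplies both the sample requirement and the radius. At fixed confidence, (8) loses only a constant. This settles, at the level of rates, the question in that paper about calibration and refinement with nearby dependent observations.

## 5 Matching lower bounds

Let $\mathcal C(r,j,\kappa)$ consist of the independent sequences in Section 2 with $f_0=1$, $1/2\le f_1\le3/2$, $\|D\|_{\rm F}=\kappa$ and

$$\mu_1+\dots+\mu_r\ge(j/k)\kappa^2,$$

for which $f_0$ and $f_1$ have the same moments through degree $k-1$. This mass requirement is the strongest one belonging to the index $j$.

**Theorem 5.1 (Limits of detection and localization).** *There is $c>0$, depending only on $k$, such that the following holds. Let $d\ge3$, $1\le r\le d$, $1\le j\le k$, $n\ge3\Delta$ and $0<\kappa\le c(\log d)^{-k/2}$. Put $Q=d^k$ if $\Delta\kappa^2\le cT_j$, and $Q=Q_j$ otherwise. Every estimator satisfies*

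$$\sup_{\mathcal C(r,j,\kappa)}\mathbb P\Big(|\widehat\eta-\eta|\ge c\min\Big\{\Delta,\ \frac1{\kappa^2}\Big(1+\frac{Q}{\Delta\kappa^2}\Big)\Big\}\Big)\ge\frac14. \tag{9}$$

*If $\Delta\kappa^2\le c\min\{T_j,d^{k/2}\}$, then for every test of $\mu^{\otimes n}$ against $\mathcal C(r,j,\kappa)$, the size and the worst-case type II error sum to at least $1/2$.*

The main prior draws $P$ at random and then draws a symmetric tensor uniformly from a sphere in the range of $\Pi_{P,j}$. Below $T_j$, the overlap of two draws obeys essentially the same exponential moment bound as for an unstructured prior. Appendix E proves this and converts it into (9).

**Corollary 5.2 (Minimax rates).** *Fix $\theta\in(0,1]$, $L\ge3/2$ and $\delta<1/4$, and put $j=\lceil k\theta\rceil$. Let $d,r,n,\kappa$ be as in Theorem 5.1. Consider the models of Section 2 with jump size $\kappa$ and $\sum_{i\le r}\mu_i\ge\theta\kappa^2$.*

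1. *The detection threshold is $\Delta\kappa^2\asymp\min\{T_j,d^{k/2}\}$.*
2. *The minimax localization radius at confidence $1-\delta$ is of order*
$$\frac1{\kappa^2}+\frac{d^k}{\Delta\kappa^4}\quad\text{if }Cd^{k/2}\le\Delta\kappa^2\le cT_j,\qquad\quad \frac1{\kappa^2}+\frac{r^jd^{k-j}}{\Delta\kappa^4}\quad\text{if }\Delta\kappa^2\ge CT_j.$$
3. *This radius is $O(\kappa^{-2})$ if $\Delta\kappa^2\ge C(rd+Q_j)$. It is not $O(\kappa^{-2})$ if $\Delta\kappa^2\to\infty$ and $\Delta\kappa^2=o(rd+Q_j)$.*

*Proof.* The class contains $\mathcal C(r,j,\kappa)$ and satisfies (3) with $\epsilon=\theta-(j-1)/k$. Apply Theorem 5.1, and Theorem 4.1 with indices $0$ and $j$. In both ranges of part 2 we have $(\Delta\kappa^2)^2\ge\Delta\kappa^2+Q$, so the minimum in (9) is its second entry.

For part 3, $T_j\le2(rd+Q_j)$ gives sufficiency. For necessity, if $Q_j\ge rd$, then $Q/(\Delta\kappa^2)\ge Q_j/(\Delta\kappa^2)\to\infty$. Otherwise $\Delta\kappa^2=o(rd)$, so eventually $Q=d^k\ge rd$, and the same ratio diverges. □

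## 6 Analytic illustrations of the thresholds

The dense cubic model of Anonymous (2026, Section 5.3) has $\mu_1/\kappa^2\to1$, $\kappa^2=d^{-1}(\log d)^{3/2}$ and geometric mixing. That paper uses segments of length of order $d^3$ to detect the change and place a pilot within a fixed fraction of the segment length. Theorem 4.1 applies with $r=1$ and $j=3$. It gives error $O(\kappa^{-2})$ in polynomial time from segments of length $O(d^{5/2}(\log d)^{-3/2})$. For the net procedure, length $O(d^2(\log d)^{-3/2})$ suffices.

A slowly decaying spectrum shows the value of the middle regime. Let $k=3$ and $\mu_i\propto1/i$ for $i\le d$. The first $d^t$ eigenvalues carry a fraction $t+o(1)$. The earlier condition therefore requires energy above $d^{2.99}$ for large $d$. Now take $t$ slightly above $1/3$ and $j=2$. For any fixed $\nu>0$, the rate $\kappa^{-2}$ is attained at energy $O(d^{5/3+\nu})$, and at energy $O(d^{11/6+\nu})$ in polynomial time.

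## 7 Discussion

Spectral mass improves the minimax rate only when it forces one more mode of the signal into a small subspace. The scale $Q_j$ counts the coefficients that remain, and $T_j$ is the energy needed to select the subspace.

Several questions remain. We prove no computational lower bound, so we do not claim that $rd^{k/2}$ is optimal among efficient methods for $j\ge2$. The statistical lower bounds assume $\kappa\lesssim(\log d)^{-k/2}$, although the upper bounds hold for every $\kappa$. The cubic spectral procedure needs $a>5$, whereas the net procedure needs only $a>1$. Both concern one change and use a known lower bound on the segment lengths and known bounds for $L$ and the mixing rate. Constants have not been optimized.

## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system. It reports no numerical experiments.

## A THE TWO PROCEDURES

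Put $J=\lceil2x\rceil$, $w=\lfloor\Delta/3\rfloor$ and $m=\lfloor w/(6J)\rfloor$. The mirror image of an index set $I$ is $\{n+1-i:i\in I\}$. Let $\mathcal R$ contain $d$ and the numbers $1,2,4,\ldots$ up to $d$. The constants $C_1,C_2,b_*$ are fixed in Appendix D.

**Training.** For $l\le3J$, let $I_l=((2l-2)m,(2l-1)m]$. Let $Y_l$ be the average of $H(X_i)$ over the mirror image of $I_l$ minus its average over $I_l$. Group these contrasts into $J$ triples $(Y',Y'',Y)$.

Each triple contributes $Y/\|Y\|_{\rm F}$ to a library $\mathcal V_0$. For $r\in\mathcal R$, it contributes to $\mathcal V_r$ the directions

$$\Pi_{P,j}Y/\|\Pi_{P,j}Y\|_{\rm F},\qquad1\le j\le k,$$

with $0/0=0$. The spectral procedure uses $P=\widehat P_r$, computed from $Y',Y''$.

The net procedure uses every $P=UU^\top$ with $U$ in a fixed maximal $\epsilon/4$-separated set, in operator norm, of $p\times r$ matrices with orthonormal columns. Every rank-$r$ projector is within $\epsilon/2$ of such a $P$. By the volume bound, both procedures satisfy

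$$|\mathcal V_r|\le Jk(1+8/\epsilon)^{rp},\qquad r\in\{0\}\cup\mathcal R. \tag{10}$$

**Validation.** Set

$$M_r=8\lceil C_2x(1+rp)\rceil,\qquad b_r=\lfloor w/(2M_r)\rfloor,\qquad e_r=C_1/\sqrt{b_r}.$$

Call library $r$ *active* if $b_r\ge b_*$. Its left blocks are $(w+(2i-2)b_r,\ w+(2i-1)b_r]$ for $i\le M_r$. Its right blocks are their mirror images.

For $V\in\mathcal V_r$, average $\langle H,V\rangle$ over each block. Let $u_0(V)$ be the $(M_r/8)$-th largest left average, and let $u_1(V)$ be the $(M_r/8)$-th smallest right average. Choose $\widehat V$ to maximize

$$\Psi(V)=u_1(V)-u_0(V)-10e_r$$

over the active libraries. Reject if $\Psi(\widehat V)>0$. If no library is active, do not reject.

**Refinement.** After rejection, evaluate $\widehat\gamma=u_1-u_0$ and $\widehat c=(u_0+u_1)/2$ at $\widehat V$. Write $\operatorname{clip}(z,M)$ for the point of $[-M,M]$ nearest to $z$, and define

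$$W_i=\operatorname{clip}\big(\langle H(X_i),\widehat V\rangle-\widehat c,\ 8L/\widehat\gamma\big),\qquad \widehat\eta\in\arg\min_{\Delta\le t\le n-\Delta}\sum_{\Delta<i\le t}W_i.$$

## B PROBABILITY TOOLS

**Polynomial moments.** The Poisson operator on $S^2$ multiplies degree-$l$ harmonics by $\varrho^l$. It contracts $L^2$ into $L^s$ when $s\ge2$ and $\varrho=(s-1)^{-1/2}$ (Beckner, 1992). Legendre polynomials are zonal harmonics. Tensorization, as in Anonymous (2026, Lemma G.1), therefore gives

$$\|F\|_{L^s(\mu)}\le s^{k/2}\|F\|_{L^2(\mu)} \tag{11}$$

for polynomials of degree at most $k$. Minkowski's inequality extends (11) to vector-valued polynomials with the Euclidean norm. Under a density bounded by $L$, the right side gains a factor $L^{1/s}$.

**Maximal inequality.** Let $\xi_i$ be centered real variables with strong mixing coefficients $\alpha(\ell)$, and let $\mathsf q_i$ be the upper quantile function of $|\xi_i|$. Rio (2017, Theorem 3.1) proves

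$$\mathbb E\max_t\Big|\sum_{i\le t}\xi_i\Big|^2\le C\sum_i\sum_{\ell\ge0}\int_0^{\alpha(\ell)}\mathsf q_i(u)^2\,du,$$

with $C$ absolute and $\alpha(0)\le1$. By Hölder's inequality, each integral is at most $\alpha(\ell)^{1-2/s}\|\xi_i\|_s^2$. Fix $s_0>2$ with $a(1-2/s_0)>1$. Since $\alpha\le\beta$, centered functions $\xi_i$ of $X_i$ satisfy

$$\mathbb E\max_t\Big|\sum_{i\le t}\xi_i\Big|^2\le C\sum_i\|\xi_i\|_{s_0}^2 \tag{12}$$

on any interval, in either time direction. Combining this with (2) and (11) gives $C_0=C_0(k,L,B,a)$ such that, for every interval $I$ and tensor $V$,

$$\operatorname{Var}\Big(\sum_{i\in I}\langle H(X_i),V\rangle\Big)\le C_0|I|\,\|V\|_{\rm F}^2. \tag{13}$$

**Coupling.** Suppose $N$ blocks of observations are separated by gaps of at least $b$. Apply the coupling lemma of Berbee (1979) to the blocks successively. This gives mutually independent copies with the same individual laws. The first copy equals its original, and each other copy differs from its original with probability at most $\beta(b)$. In particular, the joint law of the blocks is within $(N-1)\beta(b)$ of their product law.

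## C THE CROSS-GRAM ESTIMATOR

**Lemma C.1.** *Let $Z_l$ be independent centered $p\times p'$ matrices, with $p\le p'$. Suppose $\sum_l\mathbb E\langle Z_l,W\rangle^2\le v^2\|W\|_{\rm F}^2$ for all $W$, and put $R^2=\mathbb E\max_l\|Z_l\|_{\rm F}^2$. Then*

$$\mathbb E\Big\|\sum_lZ_l\Big\|_{\rm op}\le C\big(v\sqrt{p'}+R\log^2(2p')\big).$$

*Proof.* Put $z_l=\operatorname{vec}Z_l$ and

$$\widehat\sigma^2=\Big\|\sum_lZ_lZ_l^\top\Big\|_{\rm op}+\Big\|\sum_lZ_l^\top Z_l\Big\|_{\rm op},\qquad \widehat v^2=\Big\|\sum_lz_lz_l^\top\Big\|_{\rm op}.$$

For independent standard Gaussians $g_l$, Bandeira et al. (2023, equation (1.11) and Remark 2.6) give

$$\mathbb E_g\Big\|\sum_lg_lZ_l\Big\|_{\rm op}\le C\big(\widehat\sigma+\widehat v\log^{3/2}(2p')\big).$$

For independent positive semidefinite $N\times N$ matrices $S_l$, Tropp (2016) gives

$$\mathbb E\Big\|\sum_lS_l\Big\|_{\rm op}\le2\Big\|\sum_l\mathbb ES_l\Big\|_{\rm op}+C\log(2N)\,\mathbb E\max_l\|S_l\|_{\rm op}.$$

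The expectations of our three sums have norms at most $v^2p'$, $v^2p$ and $v^2$. Hence

$$\mathbb E\widehat\sigma^2\le C\big(v^2p'+R^2\log(2p')\big),\qquad \mathbb E\widehat v^2\le C\big(v^2+R^2\log(2p')\big).$$

Gaussian symmetrization and $\log^{3/2}(2p')\le C\sqrt{p'}$ finish the proof. □

**Lemma C.2.** *Let $a>(k+2)/(k-2)$. Let $E$ be the centered average of $H(X_i)_{(1)}$ over an interval of length $m\ge p^{k/2}$. For a fixed $p'\times p^{k-1}$ matrix $A$ with $p\le p'\le p^{k-1}$, with probability at least $0.99$,*

$$\|EA^\top\|_{\rm op}\le C\|A\|_{\rm op}\sqrt{p'/m}.$$

*Proof.* Take $\|A\|_{\rm op}=1$ and put $U_i=(H(X_i)-\mathbb EH(X_i))_{(1)}A^\top$. Cut the interval into consecutive blocks of length $b=\lceil C_3m^{1/(a+1)}\rceil$, the last possibly shorter. Treat the odd and even blocks separately. Each family agrees with its independent copies except with probability at most $(m/b)Bb^{-a}\le BC_3^{-(a+1)}$. Choose $C_3$ to make this at most $0.001$.

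For the copies in one family, let $Z_l$ be $m^{-1/2}$ times the sum of $U_i$ over block $l$. By (13),

$$\sum_l\mathbb E\langle Z_l,W\rangle^2\le C_0\|WA\|_{\rm F}^2\le C_0\|W\|_{\rm F}^2.$$

By (2), $\mathbb E_\mu\|H_{(1)}A^\top\|_{\rm F}^2\le p\|A\|_{\rm F}^2\le pp'$. Thus (11) bounds the $L^s$ norm of $\|U_i\|_{\rm F}$ by $C_s\sqrt{pp'}$ for every $s\ge2$. There are at most $m$ blocks, and $\sqrt p\le m^{1/k}$. Therefore

$$R\le C_sm^{1/s}\,b\,m^{-1/2}\sqrt{pp'}\le C_s'\sqrt{p'}\;m^{\frac1s+\frac1{a+1}+\frac1k-\frac12}.$$

The condition on $a$ makes the exponent negative for a sufficiently large fixed $s$. Since $p'\le m^2$, we obtain $R\log^2(2p')\le C\sqrt{p'}$. Apply Lemma C.1 and Markov's inequality to each family, add the two bounds, and divide by $\sqrt m$. □

*Proof of Proposition 3.2.* Write $Y'_{(1)}=D_{(1)}+E'$ and $Y''_{(1)}=D_{(1)}+E''$. Apply Lemma C.2 with $A=I$ to the two intervals in $E''$. This gives $\|E''\|_{\rm op}\le Cp^{(k-1)/2}/\sqrt m$. Condition on $E''$ and apply the lemma with $A=E''$ to the two intervals in $E'$. With probability at least $0.96$,

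$$\|E'E''^\top\|_{\rm op}\le Cp^{k/2}/m.$$

Summing (13) over entries gives $\mathbb E\|E'D_{(1)}^\top\|_{\rm F}^2\le2C_0p\kappa^2/m$, and likewise for $E''$. Both norms are thus at most $C\kappa\sqrt{p/m}$ with probability at least $0.96$.

Every rank-$r$ projector satisfies $|\operatorname{tr}(PM)|\le\min\{\sqrt r\|M\|_{\rm F},\ r\|M\|_{\rm op}\}$. On the two events, uniformly in $r$ and $P$,

$$\big|\operatorname{tr}P(Y'_{(1)}Y''^\top_{(1)}-K_D)\big|\le C\big(\kappa\sqrt{rp/m}+rp^{k/2}/m\big).$$

The projector $\widehat P_r$ maximizes the empirical trace. Comparing it with a leading eigenprojector of $K_D$ proves (7). □

## D FROM A RETAINED JUMP TO CALIBRATED INFERENCE

### D.1 Separating the data roles

Set $C_1=\sqrt{32C_0}$. By (10), we can choose $C_2\ge2$, depending only on $k$ and $\epsilon$, so that

$$\sum_r2|\mathcal V_r|e^{-M_r/512}\le\delta/8. \tag{14}$$

The $M_r$ grow geometrically up to absolute factors, so $\sum_{r\text{ active}}1/b_r\le C/b_*$ with $C$ absolute. Choose an integer $b_*\ge1$ large enough that

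$$(6J+2)B/b_*\le\delta/8,\qquad \sum_{r\text{ active}}64B/b_r\le\delta/8. \tag{15}$$

When $B=0$, take $b_*=1$.

Suppose some library is active. Then $m\ge b_*$, because $6J\le18x\le2M_r$. Consider the $6J$ training intervals, the interval $(w,2w]$, its mirror image, and $(\Delta,n-\Delta]$. These pieces are separated by gaps of at least $m$. Their joint law is therefore within $\delta/8$ of their product law. We work under the product law and add this cost at the end. Each piece keeps its internal dependence.

### D.2 Validation and null control

**Lemma D.1.** *Condition on the training data. With probability at least $1-\delta/4$, every $V$ in every active library $\mathcal V_r$ satisfies*

$$|u_i(V)-\mathbb E_{f_i}\langle H,V\rangle|\le e_r,\qquad i=0,1.$$

*On this event,*

$$\langle D,V\rangle-12e_r\le\Psi(V)\le\langle D,V\rangle-8e_r. \tag{16}$$

*Proof.* Fix $r$ and couple its $2M_r$ blocks with independent copies. By Markov's inequality, more than $M_r/32$ blocks differ from their copies with probability at most $64\beta(b_r)\le64B/b_r$. This event does not depend on $V$.

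For fixed $V$, (13) shows that a copied block average deviates from its mean by more than $e_r$ with probability at most $1/32$. By Hoeffding's inequality, more than $M_r/16$ copies on a given side do so with probability at most $e^{-M_r/512}$.

Outside these events, at most $3M_r/32<M_r/8$ original averages on each side deviate by more than $e_r$. Both order statistics are then within $e_r$ of their targets. Sum the failure probabilities using (14) and (15). □

*Proof of the size bounds in Theorem 4.1.* We may assume that some library is active. Under a common bounded density, $D=0$ and (16) excludes rejection. The size is at most $\delta/4+\delta/8$.

Now assume only strict stationarity and (1). If $\Psi(V)>0$, then $u_1(V)>u_0(V)$. In more than $3M_r/4$ of the mirror pairs, the right average then exceeds the left. Outside the coupling event above, the same holds for at least $23M_r/32$ copied pairs.

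The copied blocks are independent and identically distributed. The pairs therefore have this property independently, each with probability at most $1/2$. Hoeffding's inequality bounds the probability by $e^{-2(7/32)^2M_r}\le e^{-M_r/512}$. Equations (14) and (15) again give size at most $\delta$. □

### D.3 Scalar refinement

**Lemma D.2.** *Condition on the training and validation data. Suppose $\gamma=\langle D,\widehat V\rangle>0$ and each $u_i(\widehat V)$ is within $\gamma/8$ of $\mathbb E_{f_i}\langle H,\widehat V\rangle$. For every integer $v\ge1$,*

$$\mathbb P(|\widehat\eta-\eta|\ge v)\le\begin{cases}2\exp\{-v\gamma^2/(128L)\},&B=0,\\ C/(v\gamma^2),&B>0.\end{cases}$$

*Proof.* We have $3\gamma/4\le\widehat\gamma\le5\gamma/4$. Put $Z_i=\langle H(X_i),\widehat V\rangle-\widehat c$. For $i>\eta$, its mean lies in $[3\gamma/8,5\gamma/8]$. By (2), $\mathbb EZ_i^2\le L+25\gamma^2/64\le2L$.

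Since $(|z|-M)_+\le z^2/(4M)$, clipping changes the mean by at most $\widehat\gamma/16\le\gamma/8$. Hence $\mathbb EW_i\ge\gamma/4$ and $\mathbb EW_i^2\le2L$. Put $S_t=\sum_{i=\eta+1}^{\eta+t}W_i$. If $\widehat\eta\ge\eta+v$, then $S_t\le0$ for some $t\ge v$.

For $B=0$, take $\lambda=\gamma/(16L)$. Then $|\lambda W_i|\le1$, so

$$\mathbb Ee^{-\lambda W_i}\le1-\lambda\gamma/4+2L\lambda^2\le e^{-\gamma^2/(128L)}.$$

Thus $\exp\{-\lambda S_t+t\gamma^2/(128L)\}$ is a nonnegative supermartingale starting at one. Its maximal inequality bounds the probability by $e^{-v\gamma^2/(128L)}$.

For $B>0$, (11) gives $\|W_i\|_{s_0}\le C$. Apply (12) and Markov's inequality on each shell $2^lv\le t<2^{l+1}v$. The total probability is at most

$$\sum_{l\ge0}\frac{C2^{l+1}v}{(2^lv\gamma/4)^2}\le\frac{C'}{v\gamma^2}.$$

For $\widehat\eta\le\eta-v$, reverse time and signs. □

### D.4 Power and localization

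*Proof of Theorem 4.1, parts 1 and 2.* If $j=0$, put $r'=0$. Otherwise choose $r'\in\mathcal R$ with $r\le r'\le2r$. Since $\kappa^2\le2L$, we have $\Delta/x\ge\mathcal S/(2L)$. Also $T_j\ge c(1+r'p)$, and $T_j\le2rd^{k/2}$ for $j\ge1$. With a large constant in the energy assumption, library $r'$ is therefore active, and

$$m\asymp\frac{\mathcal S}{\kappa^2},\qquad e_{r'}^2\le C\frac{\kappa^2(1+r'p)}{\mathcal S}. \tag{17}$$

Fix a training triple and suppose $j\ge1$. By (3), the net contains a deterministic $P$ with

$$\operatorname{tr}(PK_D)\ge\Big(\frac{j-1}k+\frac\epsilon2\Big)\kappa^2.$$

In part 2, the assumption $\mathcal S\ge Crd^{k/2}$ gives $m\ge p^{k/2}$ and makes the error in (7) at most $\epsilon\kappa^2/2$. The same inequality then holds for $\widehat P_{r'}$ with probability at least $0.9$. This projector is independent of $Y$.

By (13), $Y$ has covariance at most $(2C_0/m)I$. Apply Theorem 3.1, taking $\Pi=I$ if $j=0$. With probability at least $0.8$, the triple contributes a direction $V_*\in\mathcal V_{r'}$ with

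$$\langle D,V_*\rangle\ge\gamma_*:=c\kappa\sqrt{\frac{\mathcal S}{\mathcal S+Q_j}}.$$

The triples are independent, so all of them fail with probability at most $5^{-J}\le\delta/4$.

By (17),

$$\frac{\gamma_*^2}{e_{r'}^2}\ge\frac{c\,\mathcal S^2}{(\mathcal S+Q_j)(1+r'p)}\ge24^2$$

when $\mathcal S\ge CT_j$. On the event of Lemma D.1, it follows that $\Psi(\widehat V)\ge\Psi(V_*)\ge\gamma_*/2>0$. The test rejects.

Let $\widehat r$ index the selected library. The upper bound in (16) gives $\langle D,\widehat V\rangle\ge\gamma_*/2+8e_{\widehat r}$. Lemma D.2 therefore applies with $\gamma\ge\gamma_*/2$. It yields $|\widehat\eta-\eta|\le Cx/\gamma_*^2$ except with probability $\delta/4$, which is (8). The four failure probabilities sum to at most $\delta/8+3\delta/4<\delta$. □

## E DETECTION AND LOCALIZATION LOWER BOUNDS

Constants in this appendix depend only on $k$. Tensors are supported on the indices $1,\dots,d$, so the associated polynomials are orthogonal to all polynomials of degree below $k$.

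### E.1 Bounded densities with a prescribed projection

**Lemma E.1.** *Let $d\ge3$ and $\kappa\le c(\log d)^{-k/2}$. To each symmetric unit tensor $\xi$ one can measurably assign a function $g_\xi$ with $\|g_\xi\|_\infty\le1/2$, whose projection onto polynomials of degree at most $k$ is $\kappa\langle H,\xi\rangle$, such that*

$$\langle g_\xi,g_{\xi'}\rangle_{L^2(\mu)}\le\kappa^2\big(\langle\xi,\xi'\rangle+d^{-k}\big). \tag{18}$$

*Proof.* Put $\Gamma=1/(4\kappa)$, $s=(\Gamma/e)^{2/k}$ and $\zeta^2=\Gamma^2e^{-s}$. For small $c$, we have $s\ge2$ and $9\zeta^2\le d^{-k}$. By (11), every polynomial $R$ of degree at most $k$ satisfies

$$\|R-\operatorname{clip}(R,\Gamma\|R\|_2)\|_2^2\le\Gamma^{2-s}s^{ks/2}\|R\|_2^2=\zeta^2\|R\|_2^2.$$

Let $\mathsf P$ be the polynomial projection. Starting from $R_0=\kappa\langle H,\xi\rangle$, define

$$g_i=\operatorname{clip}(R_i,\Gamma\|R_i\|_2),\qquad R_{i+1}=\mathsf P(R_i-g_i),\qquad g_\xi=\sum_{i\ge0}g_i.$$

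Then $\|R_i\|_2\le\zeta^i\kappa$, so $\|g_\xi\|_\infty\le\Gamma\kappa/(1-\zeta)\le1/2$. Telescoping gives $\mathsf Pg_\xi=R_0$. Moreover,

$$\|g_\xi-R_0\|_2\le\zeta\kappa+\sum_{i\ge1}\zeta^i\kappa\le3\zeta\kappa.$$

This remainder is orthogonal to all polynomials of degree at most $k$, so Cauchy–Schwarz gives (18). □

Thus $f_1=1+g_\xi$ is a density, and its jump from $f_0=1$ is exactly $\kappa\xi$.

### E.2 Overlap bounds

Call a prior on symmetric unit tensors *admissible* if the $r$ leading Gram eigenvalues almost surely sum to at least $j/k$. For independent draws $\xi,\xi'$, write $\Phi(\lambda)=\log\mathbb Ee^{\lambda\langle\xi,\xi'\rangle}$.

**Lemma E.2.** *(a) Some admissible prior has $\Phi(\lambda)\le C\lambda^2/(\lambda+Q_j)$ for all $\lambda>0$.*

*(b) Some admissible prior has $\Phi(\lambda)\le C(\lambda^2/d^k+\lambda/T_j)$ for $0<\lambda\le cT_j$.*

*Proof.* Haar measure on $SO(d)$, $d\ge3$, satisfies a logarithmic Sobolev inequality with constant $C/d$ in the Frobenius metric (Meckes, 2019, Chapter 5). We use two consequences:

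$$\log\mathbb Ee^{t(h-\mathbb Eh)^2}\le Ct/d\qquad\text{for 2-Lipschitz }h\text{ and }0\le t\le cd, \tag{19}$$

$$\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{C|\nabla F|^2/d}\qquad\text{for smooth }F. \tag{20}$$

The first follows from sub-Gaussian concentration and Jensen's inequality. The second is Theorem 2.1 of Bobkov and Götze (1999).

Let $U,U'$ be the first $r$ columns of independent Haar matrices. Then $A=U^\top U'$ is an $r\times r$ corner of a Haar matrix.

*The subspace prior.* Put $P=UU^\top$, and form $\Pi_{P,j}$ on $(\mathbb R^d)^{\otimes k}$. Let $\mathbb W_P$ be the space of symmetric tensors in its range. Its dimension $q$ counts the multisets of $k$ indices with at least $j$ entries in $\{1,\dots,r\}$, so $q\ge Q_j/k!$. Draw $\xi$ uniformly from the unit sphere of $\mathbb W_P$. The prior is admissible because $k\operatorname{tr}(PK_\xi)=\langle\xi,\mathcal N_P\xi\rangle\ge j$.

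Let $G$ be the matrix of inner products between orthonormal bases of $\mathbb W_P$ and $\mathbb W_{P'}$. Then $\|G\|_{\rm op}\le1$. Put $z=\|A\|_{\rm F}^2/r\le1$. For sets of modes with $|S|=|S'|=j$ and $|S\cap S'|=i$,

$$\operatorname{tr}(P^SP'^{S'})=(rz)^ir^{2(j-i)}d^{k-2j+i}=Q_jz^i(r/d)^{j-i}.$$

The projector onto $\mathbb W_P$ is at most $\sum_{|S|=j}P^S$. Hence $\|G\|_{\rm F}^2\le4^kQ_j\max\{z,r/d\}^j$.

Represent the two spherical vectors as the directions of independent standard Gaussians $\mathsf g,\mathsf g'\in\mathbb R^q$. Put $s=\lambda/(\mathbb E\|\mathsf g\|)^2\le2\lambda/q$. If $\lambda\le q/4$, Jensen's inequality over the two radii gives

$$\mathbb E[e^{\lambda\langle\xi,\xi'\rangle}\mid U,U']\le\mathbb Ee^{s\mathsf g^\top G\mathsf g'}=\det(I-s^2G^\top G)^{-1/2}\le e^{s^2\|G\|_{\rm F}^2}.$$

Consequently,

$$e^{\Phi(\lambda)}\le\mathbb E\exp\Big(\frac{C\lambda^2}{Q_j}\max\{z,r/d\}^j\Big),\qquad\lambda\le\frac{Q_j}{4\,k!}. \tag{21}$$

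In this range $\Phi(\lambda)\le C\lambda^2/Q_j$. For larger $\lambda$, use $\Phi(\lambda)\le\lambda$. This proves (a).

*Part (b) when $Q_j\ge rd$.* Here $T_j\le2\sqrt{rdQ_j}\le2Q_j$, so (21) applies. Put $h=\|A\|_{\rm F}$ and $y=(h-\mathbb Eh)^2/r$. Since $\mathbb Eh^2=r^2/d$, we have $z\le2r/d+2y$. Either $z\le4r/d$, or $z^j\le z\le4y$. Therefore

$$\max\{z,r/d\}^j\le(4r/d)^j+4y.$$

Insert this in (21) and apply (19) with $t=C\lambda^2/(rQ_j)$. This value is allowed when $\lambda\le cT_j$ with $c$ small. We obtain

$$\Phi(\lambda)\le\frac{C\lambda^2}{d^k}+\frac{C\lambda^2}{rdQ_j}\le C'\Big(\frac{\lambda^2}{d^k}+\frac\lambda{T_j}\Big).$$

*Part (b) when $Q_j<rd$.* This forces $j=k$, $r^2\le d$ and $T_j\le2rd$. Use $\xi=r^{-1/2}\sum_{i\le r}u_i^{\otimes k}$, where $u_i$ are the columns of $U$. Its unfolding has rank $r$, so the prior is admissible. Put

$$F=\lambda\langle\xi,\xi'\rangle=\frac\lambda r\sum_{i,l}A_{il}^k,\qquad h=\Big(\sum_{i,l}A_{il}^4\Big)^{1/2}.$$

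Because $|A_{il}|\le1$ and $k\ge3$, the function $h$ is 2-Lipschitz and $|\nabla F|\le k\lambda h/r$. Also $\mathbb Eh^2\le3r^2/d^2\le3/d$.

For $k=3$, symmetry gives $\mathbb EF=0$. For $k\ge4$, we have $\mathbb EF\le(\lambda/r)\mathbb Eh^2\le3\lambda/(rd)$. Apply (20), then $h^2\le2\mathbb Eh^2+2(h-\mathbb Eh)^2$, and then (19) with $t=C\lambda^2/(r^2d)$. For $\lambda\le crd$ this yields

$$\Phi(\lambda)\le\frac{3\lambda}{rd}+\frac{C\lambda^2}{r^2d^2}\le\frac{C'\lambda}{T_j}.\qquad\square$$

### E.3 Proof of Theorem 5.1

For an admissible prior, let $\overline P_t$ be the mixture over $\xi$ of $t$ independent observations with density $1+g_\xi$. Put $\mathcal I(t)=\mathrm{KL}(\overline P_t\,\|\,\mu^{\otimes t})$. Jensen's inequality and (18) give

$$\mathcal I(t)\le\log\mathbb E\big(1+\langle g_\xi,g_{\xi'}\rangle\big)^t\le\Phi(t\kappa^2)+t\kappa^2d^{-k}. \tag{22}$$

*Detection.* Use prior (b) and $\eta=n-\Delta$. The divergence of the mixture from the null is $\mathcal I(\Delta)$. By (22), it is at most $1/2$ when $\Delta\kappa^2\le c\min\{T_j,d^{k/2}\}$. Pinsker's inequality bounds the total variation distance by $1/2$, which proves the claim.

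*Localization.* The increment $\mathcal I(t+1)-\mathcal I(t)$ is the expected divergence from $\mu$ of the conditional law of one observation given $t$ others. It is nonnegative. By exchangeability and convexity of the divergence, it is nondecreasing in $t$. Convexity also bounds it by $\sup_\xi\|g_\xi\|_2^2\le1/4$. Hence

$$\mathcal I(t+1)-\mathcal I(t)\le\min\{1/4,\ \mathcal I(3\Delta)/\Delta\},\qquad t<2\Delta. \tag{23}$$

Use prior (b) if $\Delta\kappa^2\le cT_j$, and prior (a) otherwise. Put $\lambda=3\Delta\kappa^2$. In the first case $\lambda\le d^k$ for small $c$, since $T_j\le2d^k$. In both cases $Q\le d^k$, so $\lambda d^{-k}\le\max\{1,\ 2\lambda^2/(\lambda+Q)\}$. Lemma E.2 and (22) therefore give

$$\mathcal I(3\Delta)\le C\max\Big\{1,\frac{\lambda^2}{\lambda+Q}\Big\}.$$

Let $\rho$ denote the minimum in (9). The last display says that $\mathcal I(3\Delta)/\Delta\le C_4/\rho$ for some $C_4\ge1$. Choose $v=\max\{1,\lfloor\rho/(2C_4)\rfloor\}$. Then $\rho/(4C_4)\le v\le\Delta$.

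Both $n-\Delta$ and $n-\Delta-v$ are permitted change locations, since $n\ge3\Delta$. By (23), the divergence between the corresponding mixtures is

$$\mathrm{KL}\big(\overline P_{\Delta+v}\,\|\,\mu^{\otimes v}\otimes\overline P_\Delta\big)=\mathcal I(\Delta+v)-\mathcal I(\Delta)\le\frac12.$$

Their total variation distance is thus at most $1/2$. Under one of the two mixtures, any estimator errs by at least $v/2$ with probability at least $1/4$. Both mixtures are supported on $\mathcal C(r,j,\kappa)$, which proves (9). □
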